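# Learning Nonlinear Mixtures from Finite Data: A Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplex-structured mixture observed through unknown element-wise distortions can be linearized by learning invertible functions whose outputs add up to one. This criterion is known to work with infinitely many samples, and some finite-sample error bounds are available. This work determines how many random samples it needs to identify the distortions of all $M$ channels. With fewer than $cM^{3/2}$ noiseless samples, the criterion has an exact solution that leaves a prescribed nonlinearity in a prescribed channel. This holds for identity and for dense random mixing, with any symmetric Dirichlet sources. For identity mixing we prove the converse: every solution has error $O(M^{3/2}/N)$ from $N$ samples. If solutions must have $\beta$ bounded derivatives, the threshold becomes $M^{1+1/(2\beta)}$, with a matching guarantee that also covers dense mixing. No logarithmic factors are lost.

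## I. Introduction

In hyperspectral imaging, topic mining and related tasks, each observation is modeled as a convex combination of a few basis vectors. The identifiability of this linear model is well understood [4]. Sensors, however, often distort each coordinate in an unknown way. Such *post-nonlinear* mixtures were first studied for independent sources [5].

Yang, Fu, Sidiropoulos and Huang [1] showed how to use the simplex structure in place of independence. They learn one invertible function per channel so that the outputs sum to one. Their guarantee requires $N\to\infty$ samples and a convexity condition. Lyu and Fu [2] removed the convexity condition and gave the first finite-sample bound, and later extended the approach beyond the simplex [3]. To our knowledge, no lower bound on the sample size has been published.

How far can $N\to\infty$ be relaxed? A monotone function is described to fixed accuracy by a fixed number of parameters, so one might expect about $M$ samples to suffice for $M$ channels.

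That expectation is wrong, and the intuition is as follows. Each channel can carry $K$ ripples of height $1/K$ and remain monotone. With $K\approx N/M$, there are enough ripples to adjust all $N$ equations, and the ripples of $M$ channels add up to size $\sqrt M/K=M^{3/2}/N$. Many almost correct channels can therefore hide a wrong one. Related questions have been studied for random linear information [6] and for smooth interpolation in high dimension [7].

**Contributions.**

1. **Lower bound.** For $N\le cM^{3/2}$, we construct exact, smooth, increasing solutions that fail to linearize a given channel.
2. **Matching guarantee.** For identity mixing, we show that $CM^{3/2}$ samples suffice, assuming only that solutions are monotone. The error has order $M^{3/2}/N$.
3. **The effect of smoothness.** Bounding $\beta$ derivatives changes the threshold to $M^{1+1/(2\beta)}$. Bounded fourth derivatives, the smoothness used in [3], give the exponent $9/8$.

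**Notation.** We write $\Delta_r$ for the probability simplex, $[N]=\{1,\dots,N\}$, and $\Pi_n=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. The empirical measure is $P_N$, and $\mathcal N$ denotes a covering number. The parameters $\mu>0$, $\alpha\in(0,1/2]$, $\eta\in(0,1)$ and the integer $\beta\ge1$ are fixed. Positive constants $c,C$ may depend on them, but not on $M,r,N$. All results are for sufficiently large $M$.

## II. Preliminaries

The model of [1] is
$$\mathbf x_j=\boldsymbol\phi(\mathbf z_j),\qquad \mathbf z_j=A\mathbf s_j,\qquad \mathbf s_j\in\Delta_r,\quad j\in[N],$$
where $A\in\mathbb R^{M\times r}$ and $\boldsymbol\phi=(\phi_1,\dots,\phi_M)$ acts element-wise. The criterion implemented in [1] and analyzed in [2] is
$$\text{find invertible } f_1,\dots,f_M\quad\text{such that}\quad \sum_{i=1}^M f_i(\mathbf x_j(i))=1\quad\forall j\in[N].\tag{1}$$
It succeeds if every composite $k_i=f_i\circ\phi_i$ is affine. With infinite data, the following is known.

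**Theorem 1 ([2]).** *Let $A$ be drawn from an absolutely continuous distribution, with $3\le r\le M\le r(r-1)/2$. If the constraint in (1) holds on the whole simplex and the $k_i$ are twice differentiable, then almost surely all $k_i$ are affine.*

For finite $N$, the works [2], [3] bound the remaining nonlinearity by a term of order $N^{-1/4}$, for smooth solutions in a norm-constrained network class. These guarantees concern *every* solution of the criterion. We study guarantees of the same kind, and measure failure on the fixed interval $J=[1,2]$.

**Definition 1 (Residual nonlinearity).** For strictly monotone $k$, let
$$\operatorname{nl}(k)=\max_{t\in J}\left|\frac{k(t)-k(1)}{k(2)-k(1)}-(t-1)\right|.$$

This quantity ignores the unavoidable affine ambiguity.

## III. The finite-sample identification problem

### A. The model

We assume the following throughout.

- **(B1)** The $\phi_i$ are continuous and strictly increasing, and the $f_i$ are continuous.
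- **(B2)** The $\mathbf s_j$ are independent Dirichlet$(\mu,\dots,\mu)$ vectors.

We consider two mixing systems, modeled on the two synthetic experiments of [1]. They are scaled so that each channel has fluctuations of order one.

- **(I) Identity mixing:** $r=M$ and $A=MI$.
- **(D) Dense mixing:** $M^\alpha\le r\le M$ and $A=\sqrt r\,\Pi_MG\,\Pi_r$. Here $G$ has i.i.d. standard normal entries, independent of the sources.

Adding a constant to all entries of $A$ only translates the arguments of the $\phi_i$, so $A$ can be made positive. When $M>r$, system (D) is then almost surely of full rank and incoherent in the sense of [1].

Write $z_{ij}=\mathbf z_j(i)$. Up to an additive constant, solving (1) means finding strictly monotone $k_1,\dots,k_M$ such that
$$\sum_{i=1}^M k_i(z_{ij})\ \text{ does not depend on } j.\tag{2}$$
We call such a tuple a *solution*. In both systems, $k_i(t)=t$ is a solution.

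A solution is *$\beta$-smooth* if each $k_i$ lies in $C^\beta(\mathbb R)$, with $1/2\le k_i'\le2$ and $|k_i^{(p)}|\le2$ for $1\le p\le\beta$.

### B. Functional equations on a sample

Two lemmas account for the exponent. All proofs are deferred to the appendix.

**Definition 2 (Diffuse vector).** Let $q=\lceil20/\alpha\rceil$. A random vector $\mathbf y\in\mathbb R^N$ is *diffuse* if, for each $j$:

- (a) $y_j$ has density at least $c$ on $J$;
- (b) given any set of at most three other entries, $y_j$ has a density whose derivatives of orders $0,\dots,q$ are bounded by $C$ on $J$.

Put $[\mathbf v]_K=\max\{\|\mathbf v\|_\infty,\ \|\mathbf v\|_2/\sqrt K\}$. The first lemma says that one channel can reproduce any target vector in expectation.

**Lemma 1.** *Let $\mathbf y$ be diffuse, $N$ large, and $K$ an integer with $N^{\alpha/2}\le K\le N$. For every $\mathbf v\in\mathbb R^N$ there is a function $H\in C_c^\infty(J)$, depending on $\mathbf y$, such that*
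$$\mathbb E H(y_j)=v_j\quad(j\in[N]),\qquad \|H^{(p)}\|_\infty\le CK^p[\mathbf v]_K\quad(0\le p\le\beta).$$

The second lemma limits what $M$ channels can do together. Let $w(t)=(1+|t|)^{2\beta+1}$. Consider a class $\mathcal K$ of univariate functions such that
$$\log\mathcal N\big(\mathcal K,L_2(Q),\varepsilon\|w\|_{L_2(Q)}\big)\le C\varepsilon^{-1/\beta}\tag{3}$$
for all $\varepsilon>0$ and all finitely supported probability measures $Q$.

**Lemma 2.** *Let $\mathbf z_1,\dots,\mathbf z_N$ be i.i.d. with any law $P$ on $\mathbb R^M$ satisfying $\max_i\mathbb E\,w(\mathbf z(i))^2\le C$. For $\Lambda\ge1$, let $\mathcal H$ consist of the functions $b+\Lambda\sum_ih_i(\mathbf z(i))$ with $h_i\in\mathcal K$ and $|b|\le M^2$. If $\Phi:\mathbb R^3\to[0,1]$ is 1-Lipschitz in each argument, then*
$$\mathbb E\sup_{H_1,H_2,H_3\in\mathcal H}\big|(P_N-P)\Phi(H_1,H_2,H_3)\big|\le C\left(\frac{\Lambda^{1/\beta}M^{1+1/(2\beta)}}{N}\right)^{1/2}.$$

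### C. Spurious solutions

**Theorem 2 (Main lower bound).** *Consider (I) or (D), with $M^{1+\alpha}\le N\le M^{1/\alpha}$. Let $g$ be any bounded measurable function. With probability at least $1-\eta$, there are $h_2,\dots,h_M\in C_c^\infty(J)$ such that*
$$g(z_{1j})+\sum_{i=2}^Mh_i(z_{ij})=0\qquad\forall j\in[N],$$
$$\|h_i^{(p)}\|_\infty\le \frac{C\|g\|_\infty}{\sqrt M}\left(\frac NM\right)^p\qquad(0\le p\le\beta).\tag{4}$$

Suppose $t+g(t)$ is strictly increasing and $N\le cM^{3/2}/\|g\|_\infty$. Then $k_1(t)=t+g(t)$ and $k_i(t)=t+h_i(t)$ form an exact solution. Channel 1 keeps the prescribed nonlinearity. Every other composite is within $C\|g\|_\infty/\sqrt M$ of the identity.

**Remark 1.** In system (I), this is an ambiguity of the factorization itself. Take $g\in C_c^\infty(J)$. Then $\mathbf s_j'=\mathbf k(\mathbf z_j)/M$ lies in the simplex, and $\mathbf x_j=(\boldsymbol\phi\circ\mathbf k^{-1})(A\mathbf s'_j)$ for all $j$. The same data and the same mixing matrix thus admit a nonlinearly different first source.

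**Remark 2.** The positive-weight networks of [1] can reproduce these solutions on the sample. Place a steep tanh unit between each pair of consecutive data values. As the steepness grows, the matrix taking output weights to increments tends to $2I$. Increasing data are therefore interpolated with positive weights, at zero training loss.

### D. Matching identification guarantees

Below, $\mathbf z=A\mathbf s$ denotes a fresh sample.

**Theorem 3.** *Consider (I). There is a constant $C_0$ such that the following holds whenever $\delta:=C_0M^{3/2}/N\le1$. With probability at least $1-\eta$, every solution admits constants $d\ne0$ and $b_1,\dots,b_M$ for which the errors $e_i(t)=(k_i(t)-b_i)/d-t$ satisfy*
$$\sum_{i=1}^M\mathbb E_{\mathbf z}\min\left\{\frac{e_i(\mathbf z(i))^2}{\delta^2},\,1\right\}\le\eta.$$

The order of $\delta$ is optimal for polynomially large $N$. Indeed, for any fixed $g_0\in C_c^\infty(J)$, Theorem 2 gives a solution with $k_1(t)=t+c\delta g_0(t)$.

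For smooth solutions we can treat general mixing matrices, under one more assumption.

- **(B3)** For each $i$, the variable $\mathbf z(i)$ has density at least $c$ on $J$, and $\mathbb E\,w(\mathbf z(i))^2\le C$. Moreover, there are $\mathbf u,\mathbf u'\perp\mathbf 1$ of Euclidean norm at most $C/r$ with
$$(A\mathbf u)_i=(A\mathbf u')_i=1,\qquad (A\mathbf u)_l\,(A\mathbf u')_l=0\quad(l\neq i).$$

The second part asks for two short moves in the simplex such that only channel $i$ responds to both.

**Theorem 4.** *Let $\mu>2$ and let $A$ satisfy (B3). With probability at least $1-\eta$, every $\beta$-smooth solution satisfies*
$$\max_i\operatorname{nl}(k_i)\le C\left(M^{1+1/(2\beta)}/N\right)^{1/6}.$$
*Assumption (B3) holds for (I). It holds for (D) with probability tending to one if $M\le3r/2$.*

Fix a sufficiently small tolerance $\varepsilon_0>0$. Let $N^*$ be the least $N$ for which, with probability at least $1/2$, all solutions have $\max_i\operatorname{nl}(k_i)<\varepsilon_0$. Define $N^*_\beta$ in the same way for $\beta$-smooth solutions.

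**Corollary 1 (Sample complexity).** *With constants that may also depend on $\varepsilon_0$:*

- *(a) For (I) and (D), and every $\mu>0$, we have $N^*\ge cM^{3/2}$ and $N_\beta^*\ge cM^{1+1/(2\beta)}$.*
- *(b) For (I) and every $\mu>0$, we have $N^*=\Theta(M^{3/2})$.*
- *(c) For $\mu>2$, we have $N^*_\beta=\Theta(M^{1+1/(2\beta)})$ for (I), and for (D) with $M\le3r/2$.*

**Remark 3.** The extra factor $\sqrt M$ is the cost of random sampling. In (I), take two samples that equal $(t+h,1)$ and $(t,1+h)$ in channels $(i,l)$ and agree elsewhere. They force $k_i(t+h)-k_i(t)=k_l(1+h)-k_l(1)$. Letting $t$ run over a grid of $J$ shows that $2M/h$ designed samples force $\max_i\operatorname{nl}(k_i)\le h$.

## IV. Conclusion

For identity mixing, the infinite sample required by the sum-to-one criterion can be reduced to order $M^{3/2}$ and no further. The same lower bound holds for dense mixing. Any fixed degree of smoothness leaves the requirement superlinear in $M$.

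The lower bounds concern guarantees for all solutions of (1). They do not apply to estimators that select a particular solution or use the source distribution. They also do not apply under the convexity condition of [1], which involves the unknown distortions. For dense mixing, we have proved a matching upper bound only under the conditions of Corollary 1(c).

## Appendix

### Some standard facts

**(F1)** The unit ball of $C^\beta[0,1]$ has $\log\mathcal N\le C\varepsilon^{-1/\beta}$ in the supremum norm. Functions with supremum norm and total variation at most one have $\log\mathcal N\le C/\varepsilon$ in $L_2(Q)$, for every probability measure $Q$ [14, Theorems 2.7.1 and 2.7.5].

**(F2)** For a class $\mathcal G$ of $[0,1]$-valued functions, symmetrization and Dudley's bound [14] give
$$\mathbb E\sup_{g\in\mathcal G}|(P_N-P)g|\le \frac C{\sqrt N}\,\mathbb E\int_0^1\sqrt{1+\log\mathcal N(\mathcal G,L_2(P_N),\tau)}\,d\tau.$$

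**(F3)** Log-concave densities on $\mathbb R$ that converge weakly to a normal law converge uniformly, and their moments converge [15, Proposition 2].

**(F4)** A Dirichlet vector can be written as $\boldsymbol\gamma/\mathbf 1^{\mathsf T}\boldsymbol\gamma$, where $\boldsymbol\gamma$ has i.i.d. Gamma$(\mu)$ entries. It is independent of $\mathbf 1^{\mathsf T}\boldsymbol\gamma$.

### Proofs

***Proof of Lemma 1:*** We use the truncate-and-iterate device of [8], [9]. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ that is orthogonal to polynomials of degree below $q$. Put $\psi_a(t)=\psi(K(t-1)-a)$ for $0\le a<K$. These functions have disjoint supports in $J$.

By Taylor's theorem, conditionally on at most three entries other than $y_j$,
$$\mathbb E|\psi_a(y_j)|\le C/K,\qquad |\mathbb E\psi_a(y_j)|\le CK^{-q-1}\le CN^{-10}/K.\tag{5}$$

On the Hilbert space of square-integrable $\mathbb R^K$-valued functions of $\mathbf y$, define
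$$(\mathcal T\mathbf u)_j=\mathbb E\sum_au_a\psi_a(y_j).$$
The matrix $\Gamma=\mathcal T\mathcal T^*$ has entries $\sum_a\mathbb E\psi_a(y_j)\psi_a(y_l)$. Its diagonal entries lie in $[c,1]$, and the others are $O(N^{-10})$. Hence $\|\mathcal T\|\le2$, and $\Gamma^{-1}$ has bounded norm on both $\ell_2$ and $\ell_\infty$.

Assume $[\mathbf v]_K=1$. Set $\boldsymbol\omega=\Gamma^{-1}\mathbf v$ and $\xi_a=\sum_l\omega_l\psi_a(y_l)$. Then $\mathcal T\boldsymbol\xi=\mathbf v$, $\|\boldsymbol\omega\|_\infty\le C$ and $\|\boldsymbol\omega\|_2^2\le CK$.

Expand $\xi_a^4$. By (5), the terms in which some index occurs exactly once contribute $O(N^{-6})$ to the expectation. Therefore
$$\mathbb E\xi_a^4\le C\left(\frac{\|\boldsymbol\omega\|_4^4}K+\frac{\|\boldsymbol\omega\|_2^4}{K^2}+N^{-6}\right)\le C.$$
Separating the term $l=j$ in $\xi_a$ gives, in the same way,
$$\mathbb E\,\xi_a^2|\psi_a(y_j)|\le C\left(\frac{\omega_j^2}K+\frac{\|\boldsymbol\omega\|_2^2}{K^2}+\frac{N^{-8}}K\right)\le \frac CK.$$

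Clip each $\xi_a$ to $[-T,T]$, and let $\mathbf e$ be the part removed. Since $|e_a|\le\xi_a^2/T$, the last two bounds give
$$\|\mathcal T\mathbf e\|_2\le C\sqrt K/T,\qquad\|\mathcal T\mathbf e\|_\infty\le C/T.$$
For a large constant $T$, we thus have $[\mathcal T\mathbf e]_K\le1/2$.

Repeat the construction with target $\mathcal T\mathbf e$, and so on. The clipped vectors sum to some $\mathbf u$ with $\mathcal T\mathbf u=\mathbf v$ and $|u_a|\le2T$. Take $H=\sum_au_a\psi_a$. ∎

***Proof of Lemma 2:*** We combine Maurey's empirical method [10] with a randomized telescoping sum [11]. Condition on the sample and work in $L_2(P_N)$. Let $W_i$ be the norm of $w(\mathbf z(i))$, and put $W^2=M^{-1}\sum_iW_i^2\ge1$.

Fix $0<\varepsilon\le1$. For each channel $i$ and each $m\ge0$, take a $2^{-m}\varepsilon W_i$-net as in (3). Let $\pi_mh_i$ be its nearest point to $h_i$. Draw independent levels $m_i\ge1$ with probabilities $q_m=2\cdot3^{-m}$, and set
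$$\hat h_i=\pi_0h_i+\frac{\pi_{m_i}h_i-\pi_{m_i-1}h_i}{q_{m_i}}.$$
Then $\mathbb E\hat h_i=h_i$ and $\mathbb E2^{m_i}=4$. Moreover,
$$\mathbb E\|\hat h_i-h_i\|^2\le\sum_{m\ge1}\frac{9\cdot4^{-m}\varepsilon^2W_i^2}{q_m}\le14\varepsilon^2W_i^2.$$

Variances add over $i$. By Markov's inequality, some outcome satisfies both
$$\Big\|\sum_i(\hat h_i-h_i)\Big\|\le7\varepsilon\sqrt M\,W\qquad\text{and}\qquad\sum_i2^{m_i}\le12M.$$
At most $2^{12M}$ tuples of levels satisfy the second condition. For each tuple, (3) allows at most $\exp(CM\varepsilon^{-1/\beta})$ choices of net points. Consequently,
$$\log\mathcal N(\mathcal H,L_2(P_N),\tau)\le CM\big(\Lambda\sqrt M\,W/\tau\big)^{1/\beta}\qquad(0<\tau\le1).$$
Discretizing $b$ costs $O(\log(M/\tau))$, which this bound absorbs.

The functions $\Phi(H_1,H_2,H_3)$ obey the same bound with a larger constant. Apply (F2), using $\mathbb EW^2\le C$. ∎

***Proof of Theorem 2:*** Assume $\|g\|_\infty=1$.

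*Step 1: Revealing the channels.* We choose a filtration $(\mathcal F_i)$ to which the rows $(z_{ij})_{j\in[N]}$ are adapted. Call row $i$ *regular* if its conditional law given $\mathcal F_{i-1}$ is diffuse. We claim that, with probability $1-o(1)$, all rows $2\le i\le M/2$ are regular.

For (I), let $\mathcal F_i$ be generated by the first $i$ rows. Given $\mathcal F_{i-1}$, the entries of row $i$ are independent, with densities
$$\frac{t^{\mu-1}(1-t/R_{ij})^{(M-i)\mu-1}}{R_{ij}^\mu\,\mathrm B(\mu,(M-i)\mu)},\qquad R_{ij}=M-\sum_{l<i}z_{lj}.$$
By (F4) and Chernoff's bound, all these $R_{ij}$ lie in $[M/4,M]$, except with probability at most $Ne^{-cM}$. In that range the densities satisfy Definition 2.

For (D), let $\mathcal F_i$ be generated by all the sources and the first $i$ rows of $\Pi_MG$. Put $\tilde{\mathbf s}_j=\sqrt r\,\Pi_r\mathbf s_j$. Given $\mathcal F_{i-1}$, row $i$ is Gaussian, with means and covariances
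$$-\frac{\sum_{l<i}z_{lj}}{M-i+1}\qquad\text{and}\qquad\frac{M-i}{M-i+1}\langle\tilde{\mathbf s}_j,\tilde{\mathbf s}_{j'}\rangle.$$

By (F4), each inner product is an empirical covariance of Gamma variables divided by a product of empirical means. Rosenthal's inequality shows that it is within $r^{-1/4}$ of $\mathbb 1\{j=j'\}/\mu$, except with probability smaller than any power of $1/r$. Since $N$ is polynomial in $r$, this holds for all pairs at once.

Given such sources, the displayed means are centered Gaussians of variance $O(1/M)$, so all are $o(1)$ with high probability. Every $4\times4$ principal covariance submatrix is $\mu^{-1}I+o(1)$. The claim follows.

*Step 2: Shrinking the residual.* Let $L$ be a large constant and $t_*=\lfloor\frac12\log_2M\rfloor$. For $0\le t\le t_*$, put
$$n_t=\lfloor2^{-t}M/10\rfloor,\qquad K_t=\lceil LN/n_t\rceil.$$
Then $n_t\ge c\sqrt M$, and the $K_t$ are nondecreasing and lie in the range of Lemma 1. Choose consecutive batches $B_0,\dots,B_{t_*-1}$ of rows, with $|B_t|=n_t$, starting at row 2. They end before row $M/4$.

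Set $v_j^0=-g(z_{1j})$, so that $[\mathbf v^0]_{K_0}\le\sqrt M$. For each regular $i\in B_t$, apply Lemma 1 conditionally on $\mathcal F_{i-1}$, with target $\mathbf v^t$ and $K=K_t$. Call the result $H_i$, and put $h_i=H_i/n_t$. Define
$$v_j^{t+1}=\sum_{i\in B_t\text{ regular}}\big(v_j^t/n_t-h_i(z_{ij})\big).$$
When all rows are regular, this is the residual left after batch $t$.

The summands are martingale differences bounded by $C[\mathbf v^t]_{K_t}/n_t$. Conditionally on the past of the batch, orthogonality and Azuma's inequality give
$$\mathbb E\|\mathbf v^{t+1}\|_2\le C[\mathbf v^t]_{K_t}\sqrt{\frac N{n_t}},\qquad \mathbb E\|\mathbf v^{t+1}\|_\infty\le C[\mathbf v^t]_{K_t}\sqrt{\frac{\log N}{n_t}}.$$
Here $C$ does not depend on $L$. Thus
$$\mathbb E[\mathbf v^{t+1}]_{K_{t+1}}\le\big(C/\sqrt L+o(1)\big)\,\mathbb E[\mathbf v^t]_{K_t}.$$

Choose a constant $\sigma\le2^{-\beta-2}$ so small that $(2\sigma)^{t_*}\sqrt M\le N^{-2\beta-1}$. This is possible because $N\le M^{1/\alpha}$. Then choose $L$ to make the contraction factor at most $\sigma$.

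Apply Markov's inequality to $\sum_t(2\sigma)^{-t}[\mathbf v^t]_{K_t}$. With probability at least $1-\eta/2$,
$$[\mathbf v^t]_{K_t}\le(4/\eta)(2\sigma)^t\sqrt M\qquad\text{for all }t\le t_*.$$
For $i\in B_t$ and $p\le\beta$, Lemma 1 now gives
$$\|h_i^{(p)}\|_\infty\le \frac{CK_t^p[\mathbf v^t]_{K_t}}{n_t}\le \frac C{\sqrt M}\left(\frac NM\right)^p(2^{\beta+2}\sigma)^t.$$
This implies (4). The remaining residual satisfies $\|\mathbf v^{t_*}\|_\infty\le CN^{-2\beta-1}$.

*Step 3: Exact interpolation.* Say that row $i$ *isolates* $j$ if $z_{ij}\in[5/4,7/4]$ and no other entry of that row is within $N^{-2}$ of it. A regular row isolates a given $j$ with conditional probability at least $c-C/N$. So, with probability $1-o(1)$, every $j$ is isolated by some row in $(M/4,M/2]$.

For each $j$, choose one such row. Add to it a smooth bump of radius $N^{-2}/2$, centered at $z_{ij}$, with height $v_j^{t_*}$. Bumps in one row have disjoint supports, and each affects only its own sample. Their derivatives up to order $\beta$ are $O(1/N)$, so (4) holds for them too. Set all unused $h_i$ to zero. The residual now vanishes. ∎

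The proof of Theorem 3 uses the following properties of the Dirichlet law. Let $\nu$ be the Gamma law with shape $\mu$ and mean one.

**Lemma 3.** *In system (I):*

- *(a) Any $n\le M/2$ coordinates of $\mathbf z$ have joint law at most $2\nu^{\otimes n}$.*
- *(b) If $0\le f\le1$, then $\int f\,d\nu\le2\,\mathbb Ef(\mathbf z(1))+M^{-2}$.*
- *(c) For bounded $u_1,\dots,u_M$,*
$$\operatorname{Var}\sum_iu_i(\mathbf z(i))\ge\frac12\min_{d,\,b_1,\dots,b_M}\sum_i\mathbb E\big(u_i(\mathbf z(i))-d\,\mathbf z(i)-b_i\big)^2.$$

***Proof of Lemma 3:*** Let $p_n$ be the density of a sum of $n$ independent $\nu$ variables. The likelihood ratio in (a) is $p_{M-n}(M-\Sigma)/p_M(M)$, where $\Sigma$ is the sum of the chosen coordinates. By Stirling's formula, $\sup p_n\sim\sqrt{\mu/(2\pi n)}$, and $p_n(t)$ has the same asymptotics when $t-n=o(\sqrt n)$. This proves (a).

For one coordinate, the ratio is therefore at least $1/2$ on $[0,M^{1/3}]$. The complement of this interval has $\nu$-mass below $M^{-2}$, which proves (b).

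For (c), we follow the operator method of [12]. Given $\mathbf z(1)$, we have $\mathbf z(2)=(M-\mathbf z(1))B$ with $B\sim\mathrm{Beta}(\mu,(M-2)\mu)$. The self-adjoint operator $u\mapsto\mathbb E[u(\mathbf z(2))\mid\mathbf z(1)]$ thus preserves polynomials of degree at most $n$. Its eigenfunctions are the orthonormal polynomials, with eigenvalues $\lambda_n=(-1)^n\mathbb EB^n$. In particular, $\lambda_1=-1/(M-1)$, and $|\lambda_n|\le C/M^2$ for $n\ge2$.

Let $\hat{\mathbf u}_n\in\mathbb R^M$ collect the degree-$n$ coefficients of the $u_i$. The variance equals
$$\sum_{n\ge1}\Big[(1-\lambda_n)\|\hat{\mathbf u}_n\|^2+\lambda_n(\mathbf 1^{\mathsf T}\hat{\mathbf u}_n)^2\Big]\ \ge\ \|\Pi_M\hat{\mathbf u}_1\|^2+\frac12\sum_{n\ge2}\|\hat{\mathbf u}_n\|^2.$$
This gives (c). ∎

***Proof of Theorem 3:*** Let $\theta\le\eta/4$ be a small constant, $\Lambda=1/\delta$, and $\rho(x)=\min(x^2,1)$. In this proof $C$ depends only on $\mu$, and a function with index $i$ is evaluated at $\mathbf z(i)$.

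Let $\mathcal K$ contain all $h:[0,M]\to[-2,2]$ for which $t+h(t)$ or $t-h(t)$ is nondecreasing. Such an $h$ has variation at most 6 on each unit interval. Hence $h(t)/(1+t)^3$ has uniformly bounded variation, and (F1) gives (3) with $\beta=1$.

Apply Lemma 2 to the two functions
$$\min(|x|+|y|+|y'|,1)\qquad\text{and}\qquad(\min(x,1)-|y|)_+.$$
If $C_0$ is large, then with probability at least $1-\eta$ both uniform deviations are at most $\theta^2$. We work on this event.

For a solution $\mathbf k$, write $g_i(t)=k_i(t)-dt-b_i$ and
$$D(\mathbf k)=\inf_{d,\,b_1,\dots,b_M}\sum_i\mathbb E\rho(g_i).$$

*Claim: if $D(\mathbf k)\ge\theta$ and $\sum_i\mathbb E\rho(g_i)\le4\theta$, then $|d|>\Lambda$.*

Suppose instead that $|d|\le\Lambda$. Let $u_i$ be $g_i$ clipped to $[-2,2]$, and put
$$U=\sum_iu_i,\qquad V^\pm=\sum_i\min\{(\pm g_i-1)_+,1\}.$$
Each summand is a bounded monotone 1-Lipschitz function of $g_i$. Since $k_i$ is monotone, the summand lies in $\Lambda\mathcal K$. Also $\sum_i\mathbb Eu_i^2\le16\theta$ and $\mathbb E(V^++V^-)\le4\theta$.

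*Step 1: The variance of $U$ is not small.* Let $\ell_i(t)=d'(t-1)+b_i'$ attain the minimum in Lemma 3(c). This is an orthogonal projection, so
$$Md'^2\operatorname{Var}\mathbf z(1)+\sum_ib_i'^2\le16\theta.$$
For small $\theta$, it follows that $|\ell_i|\le1$ on $[0,\sqrt M]$. There we have $\rho(g_i-\ell_i)\le(u_i-\ell_i)^2$. Hence
$$\theta\le D(\mathbf k)\le2\operatorname{Var}U+M\Pr(\mathbf z(1)>\sqrt M),$$
and so $\operatorname{Var}U\ge\theta/3$.

*Step 2: Moment bounds.* Extend $g_i$ and $u_i$ by zero beyond $M$. Put $\bar u_i=u_i-\int u_i\,d\nu$ and $\bar U=\sum_i\bar u_i$. By Lemma 3(b), both $\sum_i\int u_i^2\,d\nu$ and $\sum_i\nu(|g_i|>1)$ are at most $C\theta$.

Split the coordinates into three nearly equal groups. Apply Lemma 3(a) to each group, adjoining coordinate $i$ where needed. The moment formulas for independent variables give
$$\mathbb E\bar U^2+\mathbb E\bar U^4\le C\theta,\qquad \sum_i\mathbb E\big[\mathbb 1\{|g_i|>1\}(\bar U-\bar u_i)^2\big]\le C\theta^2.\tag{6}$$

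*Step 3: Using the sample.* By (2) and $\sum_iz_{ij}=M$, the sum $\sum_ig_i(z_{ij})$ has one value $b$ for all $j$.

The mean of $\min(|\bar U|+V^++V^-,1)$ is at most $C\sqrt\theta$. So at some sample, $|\bar U|+V^++V^-\le C\sqrt\theta<1$. No $g_i$ is clipped at that sample, and $U=b$ there. Thus $|b|\le2M$, and $Y=U-b$ differs from $\bar U$ by a constant of size at most $C\sqrt\theta$.

At any sample with $V^-<1$, all $g_i$ exceed $-2$, so $Y\le0$. Hence $(\min(Y,1)-V^-)_+$ vanishes at every sample, and its mean is at most $\theta^2$.

Where $V^-=0$, this function dominates $\rho(Y_+)$. Where $g_i<-1$, we have $Y_+^2\le(Y-u_i)^2\le2(\bar U-\bar u_i)^2+C\theta$. Using (6),
$$\mathbb E\rho(Y_+)\le\theta^2+\sum_i\mathbb E\big[\mathbb 1\{g_i<-1\}(Y-u_i)^2\big]\le C\theta^2.$$
The same argument applies to $-Y$. With $T=\theta^{-1/4}$, Step 1 now gives
$$\theta/3\le\mathbb EY^2\le T^2\,\mathbb E\rho(Y)+T^{-2}\,\mathbb EY^4\le C\theta^{3/2}.$$
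This is false for small $\theta$, which proves the claim.

*Step 4: Rescaling.* Every $2^n\mathbf k$ with $n\in\mathbb Z$ is a solution. Moreover, $D(2^n\mathbf k)\to0$ as $n\to-\infty$, and $D(2\mathbf k)\le4D(\mathbf k)$.

If $D(2^n\mathbf k)\ge\theta$ for some $n$, take the least such $n$. Then $D(2^n\mathbf k)<4\theta$, and the claim provides $d$ and $b_i$ with
$$|d|>\Lambda,\qquad\sum_i\mathbb E\rho\big(2^nk_i-d\,\mathbf z(i)-b_i\big)\le4\theta.\tag{7}$$

Otherwise, for every $n$ we can make this sum smaller than $\theta$. For small $\theta$, the inequality $|2^nk_1(t)-dt-b_1|<1$ then holds at some $t\le1$ and at some $t\in[2,M]$. By monotonicity, $2^n|k_1(2)-k_1(1)|\le2+|d|M$. So (7) holds for large $n$.

In either case, put $e_i(t)=(2^nk_i(t)-b_i)/d-t$. Then
$$\sum_i\mathbb E\rho(e_i/\delta)\le\sum_i\mathbb E\rho(de_i)\le4\theta\le\eta.\qquad∎$$

***Proof of Theorem 4:*** *Step 1: The sum is nearly constant on fresh data.* Let $\mathcal K$ contain the functions $k-k(0)$, where $k$ obeys the $\beta$-smoothness bounds. On $[l,l+1]$, their $C^\beta$ norm is at most $C(1+|l|)$. By (F1), covering them there to accuracy $\varepsilon w$ costs entropy at most $C\varepsilon^{-1/\beta}(1+|l|)^{-2}$. Summing over $l\in\mathbb Z$ gives (3).

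For a $\beta$-smooth solution, let $F(\mathbf s)$ be $\sum_ik_i((A\mathbf s)_i)$ minus its common value on the sample. Then $F=b+\sum_i(k_i-k_i(0))$ with $|b|\le2\sum_i|z_{i1}|$. This is at most $M^2$ with probability $1-O(1/M)$.

By Lemma 2, with probability at least $1-\eta$, all these solutions satisfy
$$\mathbb E_{\mathbf s}\min(|F|,1)\le\kappa:=C\big(M^{1+1/(2\beta)}/N\big)^{1/2}.$$
We may assume $\kappa\le1$, since $\operatorname{nl}\le1$.

*Step 2: Shifts.* Let $p$ be the Dirichlet density, extended by zero to the affine hull of the simplex. For $\mathbf v\perp\mathbf 1$ and $\mu>2$, exchangeability gives
$$\big\|\sqrt{p(\cdot-\mathbf v)}-\sqrt p\big\|_2^2\le\|\partial_{\mathbf v}\sqrt p\|_2^2=\frac{(\mu-1)^2}4\,\mathbb E\Big(\sum_l\frac{v_l}{\mathbf s(l)}\Big)^2\le C\|\mathbf v\|^2\,\mathbb E\,\mathbf s(1)^{-2}.$$
The last expectation is at most $Cr^2$. Hence, for $0\le f\le1$,
$$\mathbb Ef(\mathbf s+\mathbf v)\le2\,\mathbb Ef(\mathbf s)+Cr^2\|\mathbf v\|^2.\tag{8}$$

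*Step 3: Isolating a channel.* We use the classical differencing argument for ridge functions [13]. Fix $i$, take $\mathbf u,\mathbf u'$ from (B3), and let $0<h\le1$. Put $R(t)=k_i(t+h)+k_i(t-h)-2k_i(t)$. All other channels cancel in the identity
$$R(\mathbf z(i))=F(\mathbf s+h\mathbf u)+F(\mathbf s-h\mathbf u')-F(\mathbf s)-F(\mathbf s+h\mathbf u-h\mathbf u').$$
Since $|R|\le4h$, we have $|R|\le4\min(|R|,h)$. Apply (8) to $f=\min(|F|/h,1)$ and use the lower bound on the density of $\mathbf z(i)$. This gives
$$\int_J|R|\le C(\kappa+h^3).$$

Convolve $k_i$ with the triangular probability density on $[-h,h]$. The result is within $2h$ of $k_i$, and its second derivative is $R/h^2$. So $k_i$ is within $C(h+\kappa/h^2)$ of an affine function on $J$. Take $h=\kappa^{1/3}$ and use $k_i(2)-k_i(1)\ge1/2$ to obtain the stated bound.

*Step 4: Verifying (B3).* For (I), the density and moment bounds follow from Lemma 3 and its proof. Take $\mathbf u=(\mathbf e_i-\mathbf e_l)/M$ and $\mathbf u'=(\mathbf e_i-\mathbf e_{l'})/M$, where $\mathbf e_i,\mathbf e_l,\mathbf e_{l'}$ are distinct coordinate vectors.

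For (D), with probability tending to one, the rows $\mathbf a_i$ of $A$ satisfy $\|\mathbf a_i\|_2/r\to1$ and $\|\mathbf a_i\|_\infty/r\to0$, uniformly in $i$. By (F4),
$$\mathbf z(i)=\frac{\langle\mathbf a_i,\boldsymbol\gamma-\mu\mathbf 1\rangle}{\mathbf 1^{\mathsf T}\boldsymbol\gamma}.$$
Lyapunov's theorem shows that this converges to $N(0,1/\mu)$ along any choice of indices $i$. Its law is log-concave, so (F3) gives the density and moment bounds.

Finally, split the rows other than $i$ into two groups, each of size at most $M/2$. Let $Q$ be the orthogonal projection onto the complement of the span of $\mathbf 1$ and the first group. Its rank is at least $r/5$. Given that group, $Q\mathbf a_i$ is a centered Gaussian vector with covariance at least $(r/2)Q$. Thus $\|Q\mathbf a_i\|\ge cr$, except with probability $e^{-cr}$.

Take $\mathbf u=Q\mathbf a_i/\|Q\mathbf a_i\|^2$, and define $\mathbf u'$ in the same way from the second group. A union bound over $i$ completes the proof. ∎

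***Proof of Corollary 1:*** For (a), we may decrease $\alpha$ so that $\alpha\le1/(4\beta)$. Since $\varepsilon_0$ is small, there is $g\in C_c^\infty(J)$ with $\|g\|_\infty=\varepsilon_0$ whose first $\beta$ derivatives are bounded by $1/2$.

Apply Theorem 2 with $\eta=1/4$ and $N=\lfloor cM^{1+1/(2\beta)}\rfloor$. For small $c$, the right side of (4) is at most $1/2$. With probability at least $3/4$, we obtain a $\beta$-smooth solution with $\operatorname{nl}(k_1)=\varepsilon_0$. It remains a solution when samples are deleted. This bounds $N_\beta^*$ from below, and the case $\beta=1$ bounds $N^*$.

For (b), apply Theorem 3 with small $\eta$ and $N\ge C_0M^{3/2}/\eta$. Then $\Pr(|e_i(\mathbf z(i))|>\eta)\le\eta$ for every $i$. The density of $\mathbf z(i)$ is bounded below on $[1/2,3]$. So every $t\in J$ lies between two points at distance $O(\eta)$ where $|e_i|\le\eta$.

Since $t+e_i(t)$ is monotone, $|e_i|=O(\eta)$ throughout $J$, with a constant that depends only on $\mu$. Hence $\operatorname{nl}(k_i)<\varepsilon_0$ for small $\eta$.

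Part (c) follows from (a) and Theorem 4. ∎
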